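# A SHORT PROOF OF WU'S THEOREMS ON THE FLATTEST SLOPE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a model problem in Tikhonov regularization, L. Wu gave conditions on the singular values under which the minimizers of the error and of the slope function, taken between the extreme singular values, lie in a specified interval. Both theorems are derived here, with the original constants, from one comparison inequality for homogeneous polynomials in the filter factors. A separate convexity argument shows that, for the error in this model, two of Wu's conditions suffice and locate the unique minimizer over all positive parameters.

**Key words.** discrete ill-posed problems, Tikhonov regularization, flattest slope method, filter factors.

**AMS subject classifications.** 65F22.

## 1. Introduction.

Consider the least squares problem $\min_x\|Ax-b\|$, where $\|\cdot\|$ is the 2-norm and $A\in\mathbb R^{m\times n}$ has the singular value decomposition

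$$A=\sum_{i=1}^n\sigma_iu_iv_i^T,\qquad \sigma_1\ge\cdots\ge\sigma_n>0.$$

Put $\gamma_i=u_i^Tb/\sigma_i$. For $\lambda>0$, the Tikhonov functional $\|Ax-b\|^2+\lambda^2\|x\|^2$ is minimized by $x_\lambda=\sum_i f_i\gamma_iv_i$. The filter factors $f_i$ and their complements $g_i$ are

$$f_i=\frac{\sigma_i^2}{\sigma_i^2+\lambda^2},\qquad g_i=1-f_i=\frac{\lambda^2}{\sigma_i^2+\lambda^2}.\tag{1.1}$$

The flattest slope method of Wu [5] selects $\lambda$ where the graph of $\|x_\lambda\|$ against $\ln(1/\lambda)$ is least steep, within a suitable range. Its analysis in [5] uses the slope of $\|x_\lambda\|^2/4$. Since $\lambda\,df_i/d\lambda=-2f_ig_i$, this slope is

$$H(\lambda)=\sum_{i=1}^n\gamma_i^2f_i^2g_i.\tag{1.2}$$

Suppose that the first $p$ coefficients are signal and the others are noise, so that $x^{exact}=\sum_{i\le p}\gamma_iv_i$. The squared error is then

$$F(\lambda)=\|x^{exact}-x_\lambda\|^2=\sum_{i\le p}\gamma_i^2g_i^2+\sum_{i>p}\gamma_i^2f_i^2.\tag{1.3}$$

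The main result of [5] is the pair of Theorems 8.5 and 8.6. For a power-law model of the $\gamma_i$, and under explicit conditions on the singular values, they place the minimizers of $F$ and $H$ in an interval around $\sigma_p$. This paper gives one short, self-contained proof of both.

## 2. Motivation.

The only earlier proof I know is the one in [5]. It uses four lemmas, one for each function on each side of $\sigma_p$. Each lemma supplies a lower bound, found by splitting a sum into three ranges and estimating the pieces. Two further estimates bound $F(\sigma_p)$ and $H(\sigma_p)$ from above.

These six estimates can be replaced by one. Formulas (1.2) and (1.3) are homogeneous polynomials with nonnegative coefficients, provided that $f_i$ and $g_i$ are treated as independent variables. It is therefore enough to estimate the variables. That estimate does not depend on the function, on the side of $\sigma_p$, or on the model for the $\gamma_i$. Wu's four families of conditions turn out to be a single inequality, and the constants $2$ and $\sqrt8$ in them are $2^{d/2}$ for the degrees $d=2$ and $d=3$.

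The plan of comparing with the value at $\sigma_p$ is Wu's. Replacing $\sigma_i^2+\lambda^2$ by its larger term is a standard device, used in [5] and also by Kindermann and Raik [3]. Their simple-L functional is $\sqrt H$, and they prove convergence rates for it under source and noise conditions. Wu's model is adapted from those of Hansen [1, 2]. No result of these papers is used in the proofs below.

## 3. An analysis of the minimizers.

### 3.1. The general comparison.

Let $z(\lambda)\in\mathbb R^{2n}$ be the list of the pairs $(f_i,g_i)$. For $0<s\le t$, let $\hat z(s,t)$ be the list of the pairs

$$\big(\min\{1,\sigma_i^2/t^2\},\ \min\{1,s^2/\sigma_i^2\}\big),\qquad i=1,\dots,n.$$

Thus $\hat z(\lambda,\lambda)$ is obtained from (1.1) by changing each denominator to $\max\{\sigma_i^2,\lambda^2\}$.

**LEMMA 3.1.** *Let $P$ be a nonzero homogeneous polynomial of degree $d\ge1$ in $2n$ variables, with nonnegative coefficients. Let $\rho>0$ and $0<s\le t$. If*

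$$P(\hat z(s,t))\ge2^dP(\hat z(\rho,\rho)),\tag{3.1}$$

*then $P(z(\lambda))>P(z(\rho))$ for every $\lambda\in[s,t]$.*

*Proof.* Positive numbers satisfy $\max\{x,y\}<x+y\le2\max\{x,y\}$. Hence, in every coordinate, $z(\rho)<\hat z(\rho,\rho)$ and $\hat z(s,t)\le\hat z(\lambda,\lambda)\le2z(\lambda)$. By monotonicity and homogeneity,

$$P(z(\lambda))\ \ge\ 2^{-d}P(\hat z(s,t))\ \ge\ P(\hat z(\rho,\rho))\ >\ P(z(\rho)).\qquad\square$$

This is the only estimate needed. It remains to state Wu's conditions and recognize them as (3.1).

### 3.2. The model problem.

From now on, let $\alpha>0$ and

$$\gamma_i=\begin{cases}\sigma_i^\alpha,&i\le p,\\ \sigma_p^{\alpha+1}/\sigma_i,&i>p,\end{cases}\tag{3.2}$$

and fix indices $1\le k<p<l\le n-1$. The theorems involve the constants

$$\phi=\sum_{i\le p}\Big(\frac{\sigma_p}{\sigma_i}\Big)^{4-2\alpha}+\sum_{i>p}\Big(\frac{\sigma_i}{\sigma_p}\Big)^2,\qquad 
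\psi=\sum_{i\le p}\Big(\frac{\sigma_p}{\sigma_i}\Big)^{2-2\alpha}+\sum_{i>p}\Big(\frac{\sigma_i}{\sigma_p}\Big)^2,$$

and four more, whose values are given in [5] within the proofs of Lemmas 8.1–8.4. With $s=\sigma_{j+1}$ and $t=\sigma_j$, these are, for $1\le j<p$,

$$\begin{aligned}
\tau_{j,1}&=\sum_{i\le j}\Big(\frac s{\sigma_i}\Big)^{4-2\alpha}+\sum_{j<i\le p}\Big(\frac{\sigma_i}s\Big)^{2\alpha}+\Big(\frac{\sigma_p}s\Big)^{2\alpha}\Big(\frac{\sigma_p}t\Big)^2\sum_{i>p}\Big(\frac{\sigma_i}t\Big)^2,\\
\tau_{j,3}&=\sum_{i\le j}\Big(\frac t{\sigma_i}\Big)^{2-2\alpha}+\Big(\frac st\Big)^{2\alpha+2}\sum_{j<i\le p}\Big(\frac{\sigma_i}s\Big)^{2\alpha+4}+\Big(\frac{\sigma_p}t\Big)^{2\alpha}\Big(\frac{\sigma_p}s\Big)^2\sum_{i>p}\Big(\frac{\sigma_i}t\Big)^2,
\end{aligned}$$

and, for $p<j<n$,

$$\begin{aligned}
\tau_{j,2}&=\Big(\frac s{\sigma_p}\Big)^{2\alpha}\Big(\frac t{\sigma_p}\Big)^2\sum_{i\le p}\Big(\frac s{\sigma_i}\Big)^{4-2\alpha}+\sum_{p<i\le j}\Big(\frac t{\sigma_i}\Big)^2+\sum_{i>j}\Big(\frac{\sigma_i}t\Big)^2,\\
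\tau_{j,4}&=\Big(\frac t{\sigma_p}\Big)^{2\alpha+2}\sum_{i\le p}\Big(\frac t{\sigma_i}\Big)^{2-2\alpha}+\sum_{p<i\le j}\Big(\frac t{\sigma_i}\Big)^4+\sum_{i>j}\Big(\frac{\sigma_i}s\Big)^2.
\end{aligned}$$

The statements in [5] leave the range of $\lambda$ implicit, and the proofs there cover $[\sigma_n,\sigma_1]$. A restriction is necessary for $H$, which is positive and tends to zero at both ends of $(0,\infty)$. For $F$, the restriction is removed in §3.3.

**THEOREM 3.2** (Wu [5, Theorem 8.5]). *In the model (3.2), suppose that*

$$(\sigma_{j+1}/\sigma_p)^\alpha>2\sqrt{\phi/\tau_{j,1}}\tag{3.3}$$

*for $j=1,\dots,k$, and that*

$$\sigma_p/\sigma_j>2\sqrt{\phi/\tau_{j,2}}\tag{3.4}$$

*for $j=l,\dots,n-1$. Then every minimizer of $F$ on $[\sigma_n,\sigma_1]$ lies in $(\sigma_l,\sigma_{k+1})$.*

**THEOREM 3.3** (Wu [5, Theorem 8.6]). *In the model (3.2), suppose that*

$$(\sigma_j/\sigma_p)^\alpha>\frac{\sigma_j}{\sigma_{j+1}}\sqrt{8\psi/\tau_{j,3}}\tag{3.5}$$

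*for $j=1,\dots,k$, and that*

$$\sigma_p/\sigma_j>\frac{\sigma_j}{\sigma_{j+1}}\sqrt{8\psi/\tau_{j,4}}\tag{3.6}$$

*for $j=l,\dots,n-1$. Then every minimizer of $H$ on $[\sigma_n,\sigma_1]$ lies in $(\sigma_l,\sigma_{k+1})$.*

*Proof of both theorems.* Dividing $\lambda$ and all the $\sigma_i$ by $\sigma_p$ preserves the conditions and divides $F$ and $H$ by $\sigma_p^{2\alpha}$. So assume $\sigma_p=1$. Let $P_F$ and $P_H$ be the polynomials in (1.3) and (1.2), of degrees 2 and 3.

If $\sigma_{j+1}\le s\le t\le\sigma_j$, the $i$th pair of $\hat z(s,t)$ is $(1,s^2/\sigma_i^2)$ for $i\le j$ and $(\sigma_i^2/t^2,1)$ for $i>j$. Substitution gives the following terms.

| Range of $i$ | $\gamma_i^2$ | Term of $P_F(\hat z(s,t))$ | Term of $P_H(\hat z(s,t))$ |
|---|---|---|---|
| $i\le\min\{j,p\}$ | $\sigma_i^{2\alpha}$ | $s^4\sigma_i^{2\alpha-4}$ | $s^2\sigma_i^{2\alpha-2}$ |
| $j<i\le p$ | $\sigma_i^{2\alpha}$ | $\sigma_i^{2\alpha}$ | $t^{-4}\sigma_i^{2\alpha+4}$ |
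| $p<i\le j$ | $\sigma_i^{-2}$ | $\sigma_i^{-2}$ | $s^2\sigma_i^{-4}$ |
| $i>\max\{j,p\}$ | $\sigma_i^{-2}$ | $t^{-4}\sigma_i^2$ | $t^{-4}\sigma_i^2$ |

For $j=p$ and $s=t=1$, the last two columns sum to $\phi$ and $\psi$. For $s=\sigma_{j+1}$ and $t=\sigma_j$, they agree term by term with

$$s^{2\alpha}\tau_{j,1}\ \text{ and }\ s^2t^{2\alpha-2}\tau_{j,3}\quad(j<p),\qquad t^{-2}\tau_{j,2}\ \text{ and }\ s^2t^{-4}\tau_{j,4}\quad(j>p).$$

After squaring, (3.3) and (3.4) therefore both read $P_F(\hat z(s,t))>4P_F(\hat z(1,1))$, while (3.5) and (3.6) both read $P_H(\hat z(s,t))>8P_H(\hat z(1,1))$.

By Lemma 3.1, the condition with index $j$ forces the corresponding function to exceed its value at $\sigma_p$ throughout $[\sigma_{j+1},\sigma_j]$. For $j\le k$ and $j\ge l$, these intervals cover $[\sigma_{k+1},\sigma_1]$ and $[\sigma_n,\sigma_l]$. Neither of those can contain a minimizer. $\square$

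*Remark.* Wu assumes $\alpha\le2$ in Theorem 3.2 and $\alpha\le1$ in Theorem 3.3. These restrictions serve only to keep the constants between $1$ and $n$. Under them, each constant in the respective theorem is a sum of $n$ terms in $(0,1]$, at least one of which equals $1$.

### 3.3. The error over all positive parameters.

The next result is not needed for the two theorems above. It strengthens Theorem 3.2 in both its hypothesis and its conclusion.

**THEOREM 3.4.** *In the model (3.2), $F$ is a strictly convex function of $u=f_p\in(0,1)$. If (3.3) holds for $j=k$ and (3.4) holds for $j=l$, then $F$ has exactly one minimizer over $\lambda\in(0,\infty)$, and it lies in $(\sigma_l,\sigma_{k+1})$.*

*Proof.* The map $\lambda\mapsto u$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$. With $r_i=\sigma_i^2/\sigma_p^2$,

$$f_i=\frac{r_iu}{1-u+r_iu},\qquad\frac{d^2f_i}{du^2}=\frac{2r_i(1-r_i)}{(1-u+r_iu)^3}.$$

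So $g_i$ is convex in $u$ for $i\le p$, and $f_i$ is convex in $u$ for $i>p$. The square of a nonnegative convex function is convex. Hence every term of (1.3) is convex, and the term $\gamma_p^2(1-u)^2$ is strictly convex.

By the preceding proof, the two conditions give $F(\sigma_{k+1})>F(\sigma_p)$ and $F(\sigma_l)>F(\sigma_p)$. The minimum of $F$ on $[\sigma_l,\sigma_{k+1}]$ is thus attained in the interior. A local minimizer of a strictly convex function is its only global minimizer. $\square$

*Remark.* The convexity relies on the separation of signal and noise at the index $p$. When noise is present in all components, the expected prediction error can have several critical points; see [4] for a numerical example.

## 4. Conclusions.

Wu's two theorems for the model problem follow from one inequality, applied to a quadratic and to a cubic polynomial in the filter factors. The power-law model enters only when that inequality is written in terms of Wu's constants. For the error in this model, convexity in the $p$th filter factor reduces the hypotheses to two inequalities and extends the conclusion to all $\lambda>0$.

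## REFERENCES

[1] P. C. HANSEN, *The discrete Picard condition for discrete ill-posed problems*, BIT, 30 (1990), pp. 658–672.

[2] P. C. HANSEN, *Truncated singular value decomposition solutions to discrete ill-posed problems with ill-determined numerical rank*, SIAM J. Sci. Statist. Comput., 11 (1990), pp. 503–518.

[3] S. KINDERMANN AND K. RAIK, *A simplified L-curve method as error estimator*, Electron. Trans. Numer. Anal., 53 (2020), pp. 217–238.

[4] J. TIMMERMANS AND S. A. ALVAREZ, *Optimal ridge regularization revisited*, preprint, arXiv:2605.28679, 2026.

[5] L. WU, *A parameter choice method for Tikhonov regularization*, Electron. Trans. Numer. Anal., 16 (2003), pp. 107–128.
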